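# NORMALITY, LINKING, AND RELAXATION STABILITY OF DIFFERENTIAL INCLUSIONS IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Mayer problems for bounded Lipschitzian differential inclusions with nonconvex compact values in separable Banach spaces, with a fixed initial state and an endpoint constraint $g(x(b))\in C\subset\mathbb R^d$. We ask whether normality in the partially convexified Euler–Lagrange inclusion of the relaxed system implies relaxation stability, and whether strong local minimizers of the original problem satisfy that inclusion. Both answers are positive when $C$ is convex. For subanalytic targets that agree with a proper linear subspace to first order, the answers in each infinite-dimensional space are positive exactly when $C$ links its normal spheres. An explicit semialgebraic set in $\mathbb R^5$ does not. Thus a normal problem can have a relaxation gap, and the partially convexified Hamiltonian inclusion can fail at a global minimizer in Hilbert space, even with Clarke's transversality condition. We derive the consequences for value convergence of Euler approximations.

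**Keywords:** differential inclusions, infinite dimension, relaxation stability, normality, Euler–Lagrange and Hamiltonian inclusions, linking, discrete approximations.

**Mathematics Subject Classifications (2020):** 49J45, 49J52, 49K27, 49M25.

## 1 Introduction

This paper concerns the relation between a nonconvex differential inclusion in a Banach space and its convexification under endpoint constraints. That relation decides whether finite difference methods solve the intended problem. Mordukhovich [11] showed that, in separable reflexive spaces, value convergence of Euler approximations is characterized by *relaxation stability*, the equality of the original and relaxed infima. His theorem on strong convergence of discrete optimal solutions requires the given minimizer to be a local minimizer of the relaxed problem as well. In both cases a relaxation property remains to be verified.

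One of the tests mentioned in [11] is *normality*, which goes back to Warga [20] for parameterized control systems. For inclusions in $\mathbb R^n$, Palladino and Vinter [13] proved that a relaxation gap forces abnormality in Clarke's fully convexified Hamiltonian inclusion. Discrete approximations produce a sharper multiplier rule, the partially convexified Euler–Lagrange inclusion [12]. For the relaxed system in $\mathbb R^n$ it is equivalent to the partially convexified Hamiltonian inclusion [15]. This leads to two questions.

**(Q1)** If a feasible relaxed trajectory is normal for this sharper rule, is it a uniform limit of original trajectories that satisfy the endpoint constraint exactly?

**(Q2)** Does every strong local minimizer of the nonconvex problem satisfy this rule?

For the finite-dimensional history of (Q2), see Ioffe [8, 9] and Vinter [19]. Clarke [5] established the fully convexified Hamiltonian inclusion for strong local minimizers. Vinter [19] showed that it can fail for $W^{1,1}$ local minimizers. The partially convexified form is obtained in [9, 19] under additional hypotheses such as normality.

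We consider separable Banach state spaces and constraints $g(x(b))\in C\subset\mathbb R^d$ with $g$ Lipschitzian. Our results are of four kinds:

**(a)** If $C$ is convex, both answers are positive in every separable Banach space. This covers finitely many Lipschitzian equalities and inequalities (Theorem 4.2).

**(b)** Suppose that $C$ is subanalytic and *flat* at the endpoint, so that its normal cones are those of a smooth manifold. In each infinite-dimensional separable space, the answers are positive for all inclusions if and only if $C$ *links its normal spheres* (Theorem 5.4).

**(c)** There is a flat semialgebraic set in $\mathbb R^5$ without this property. Hence both answers are negative in general, in every infinite-dimensional separable space, already for finite velocity sets and a linear cost (Theorem 5.3 and Example 5.5).

**(d)** For our problems, the value convergence criterion of [11] needs neither reflexivity nor the Asplund and Radon–Nikodým properties. So normality ensures value convergence in case (a) but not in case (c) (Theorem 6.1).

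Arbitrary closed targets in finite-dimensional state spaces are not treated here.

The combination of continuous relaxation with Brouwer's theorem is due to Warga [20]; see also Kaskosz [10]. What we add for (a) is a way to obtain the required continuous families from the partially convexified rule. The target in (c) is built from a classical multifunction without continuous selections [1], in the spirit of Bressan's example [2], and the cost is in the spirit of [19]. The new ingredient for (b) and (c) is infinite-dimensional. The state records the whole control, and this lets us impose an integral bound on the velocity through an endpoint condition that adjoint arcs do not detect.

Notation follows [11, 12], and $\mathbb B$ denotes a closed unit ball.

## 2 Differential Inclusions and Their Extremals

Let $X$ be a separable Banach space and $T:=[a,b]$. An *arc* is an indefinite Bochner integral. Consider

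$$\dot x(t)\in F(x(t),t)\quad\text{a.e. }t\in T,\qquad x(a)=x_0, \tag{2.1}$$

and put $G:=\operatorname{clco}F$. Arcs satisfying (2.1) are *original trajectories*. Those satisfying (2.1) with $G$ in place of $F$ are *relaxed trajectories*. Our standing hypothesis is:

**(H1)** The sets $F(x,t)\subset m_F\mathbb B$ are nonempty and closed, and the sets $G(x,t)$ are weakly compact. The mapping $F$ is measurable in $t$ and $\ell_F$-Lipschitzian in $x$ for the Hausdorff metric.

Weak compactness is automatic if $F$ has compact values or $X$ is reflexive. For discrete approximations we also use:

**(H2)** The values of $F$ are compact, and $F(x,\cdot)$ is Hausdorff continuous at a.e. $t\in T$, uniformly in $x$.

Let $\varphi\colon X\to\mathbb R$ and $g\colon X\to\mathbb R^d$ be Lipschitzian, and let $C\subset\mathbb R^d$ be closed. Problem $(P)$ is to

$$\text{minimize }\varphi(x(b))\quad\text{subject to }g(x(b))\in C \tag{2.2}$$

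over original trajectories. Problem $(R)$ is (2.2) over relaxed trajectories. Trajectories satisfying the constraint are *feasible*. Relaxation stability means $\inf(P)=\inf(R)$. A *strong local minimizer* is a local minimizer for the uniform norm.

We next fix the generalized derivatives. An *elementary normal* to a set is a Fréchet normal if $X^*$ is separable, and an element of the polar of the contingent cone otherwise. The cone $N(z;S)$ consists of the weak$^*$ sequential limits of elementary normals at points of $S$ tending to $z$. For separable $X^*$ this is the basic normal cone of [12]. We write $f^\circ$ and $\bar\partial f$ for Clarke's directional derivative and generalized gradient [4].

Put $H(x,p,t):=\sup\{\langle p,v\rangle\mid v\in F(x,t)\}$. For reflexive $X$, let $\partial H(x,p,t)$ consist of the weak limits of Fréchet subgradients of $H(\cdot,\cdot,t)$ at points $(x_k,p_k)$, where $x_k\to x$ in norm and $p_k\to p$ weakly. This set contains the usual limiting subdifferential and equals it in finite dimensions.

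**Definition 2.1 (extremals and normality).** *A pair $(\lambda,\mu)\in[0,\infty)\times N(g(\bar x(b));C)$ is a* MULTIPLIER *for a feasible relaxed trajectory $\bar x$ if there is an indefinite weak$^*$ integral $p\colon T\to X^*$ such that*

$$-p(b)\in\bar\partial\big(\lambda\varphi+\langle\mu,g\rangle\big)(\bar x(b)), \tag{2.3}$$

*and, for a.e. $t$,*

$$\langle p(t),\dot{\bar x}(t)\rangle=H(\bar x(t),p(t),t), \tag{2.4}$$

$$\dot p(t)\in\operatorname{cl}^*\operatorname{co}\big\{\eta\mid(\eta,p(t))\in N\big((\bar x(t),\dot{\bar x}(t));\operatorname{gph}G(\cdot,t)\big)\big\}. \tag{2.5}$$

*If $X$ is reflexive, we also require*

$$\dot p(t)\in\operatorname{clco}\big\{\eta\mid(-\eta,\dot{\bar x}(t))\in\partial H(\bar x(t),p(t),t)\big\}. \tag{2.6}$$

*The trajectory is an* EXTREMAL *if it has a nonzero multiplier. It is* NORMAL *if it has no nonzero multiplier with $\lambda=0$.*

Note that (2.5) involves $G$ and not $F$. Requiring both (2.5) and (2.6) strengthens our positive results. The negative results will hold for each inclusion separately.

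We use the following known fact. It results from applying the continuous Filippov theorem [6] to $G$ and then the continuous relaxation theorem [7].

**Proposition 2.2 (continuous relaxation).** *Let $\varepsilon>0$, and let $\zeta\mapsto y_\zeta$ be a continuous mapping from a compact metric space to $W^{1,1}(T;X)$ such that $y_\zeta(a)=x_0$ and*

$$\int_T\operatorname{dist}\big(\dot y_\zeta(t);G(y_\zeta(t),t)\big)\,dt\le\varepsilon.$$

*Then there is a continuous family of original trajectories $x_\zeta$ with $\|x_\zeta-y_\zeta\|_\infty\le(e^{\ell_F(b-a)}+1)\varepsilon$.*

## 3 Continuous Families of Original Trajectories

In this section we show that normality allows us to move the endpoint continuously in all constrained directions. The tool is descent for a squared residual. Its Clarke gradient is single-valued in the velocity variable, which is why only partial convexification appears.

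The notions of Section 2 do not change under equivalent renorming. We may therefore assume that the norm of $X$ is Gâteaux smooth and, if $X$ is reflexive, that the dual norm is Fréchet smooth. Below, "differentiable" means Fréchet differentiable if $X^*$ is separable and Gâteaux differentiable otherwise. By results of Preiss [14] and Thibault [16], respectively, every locally Lipschitzian $f$ on $X\times X$ satisfies

$$f^\circ(z;h)=\limsup_{z'\to z}\,\langle\nabla f(z'),h\rangle, \tag{3.1}$$

where $z'$ runs through the points of differentiability.

**Lemma 3.1 (squared distance).** *Fix $t$, omit it from the notation, and put $L(x,v):=\frac12\operatorname{dist}^2(v;G(x))$.*

**(i)** *The Gâteaux derivative $\nabla_vL$ exists everywhere, is norm-to-weak$^*$ continuous in $(x,v)$, and has norm $\operatorname{dist}(v;G(x))$. Every $(\eta,p)\in\bar\partial L(x,v)$ satisfies $p=\nabla_vL(x,v)$ and $\|\eta\|\le\ell_F\|p\|$.*

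**(ii)** *Let $L$ be differentiable at $(x,v)$ with gradient $(\eta,p)$, and let $u$ be a nearest point to $v$ in $G(x)$. Then $(\eta,p)$ is an elementary normal to $\operatorname{gph}G$ at $(x,u)$, and $\langle p,u\rangle=H(x,p)$. If $X$ is reflexive, $(-\eta,u)$ is a Fréchet subgradient of $H$ at $(x,p)$.*

**Proof.** A nearest point $u$ exists by weak compactness. The continuous convex function $L(x,\cdot)$ is majorized by $\frac12\|\cdot-u\|^2$, with equality at $v$. Its only subgradient at $v$ is therefore the gradient of this majorant, which has norm $\|v-u\|$. Passing to the limit in the subgradient inequality gives the asserted continuity.

It follows that $L^\circ(x,v;0,h)=\langle\nabla_vL(x,v),h\rangle$. Also $L^\circ(x,v;h,0)\le\ell_F\|v-u\|\,\|h\|$. This proves (i).

For $(x',u')\in\operatorname{gph}G$ we have $L(x',u'+v-u)\le L(x,v)$. This gives the first claim of (ii); in the Gâteaux case we use that $L$ is locally Lipschitzian. Taking $x'=x$ and using the convexity of $G(x)$ gives the second claim. Finally,

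$$H(x',p')\ge\langle p',v\rangle-\tfrac12\|p'\|^2-L(x',v),$$

with equality at $(x,p)$. For reflexive $X$, the right-hand side has Fréchet derivative $(-\eta,u)$ there. △

**Theorem 3.2 (continuous families).** *Let $C$ be convex, and let $\bar x$ be a normal feasible relaxed trajectory. There are $\kappa,\rho_0>0$ with the following property. If $x$ is a feasible relaxed trajectory with $\|\dot x-\dot{\bar x}\|_2\le\rho_0$, and $0<\varepsilon\le\rho\le\rho_0$, then there is a continuous family of original trajectories $x_\zeta$, indexed by $\zeta\in\mathbb R^d$ with $|\zeta|\le\rho$, such that*

$$\operatorname{dist}\big(g(x_\zeta(b))-\zeta;C\big)\le\varepsilon,\qquad\|x_\zeta-x\|_\infty\le\kappa\rho.$$

**Proof.** Let $\mathcal W$ be the space of arcs $h$ with $h(a)=0$ and finite norm $\|\dot h\|_2$. On $(x_0+\mathcal W)\times\mathbb R^d$ define the Lipschitzian function

$$\Phi(y,\zeta):=\Big(2\int_TL(y,\dot y,t)\,dt+\operatorname{dist}^2(g(y(b))-\zeta;C)\Big)^{1/2}.$$

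We claim that there is $c>0$ such that each point of

$$O:=\big\{(y,\zeta)\mid\|y-\bar x\|_{\mathcal W}<c,\ |\zeta|<c,\ \Phi(y,\zeta)>0\big\}$$

admits a direction $h$ with

$$\|h\|_{\mathcal W}\le1,\qquad\Phi^\circ(y,\zeta;h,0)<-c. \tag{3.2}$$

*Step 1: approximate multipliers.* If the claim fails, there are $(y_k,\zeta_k)\to(\bar x,0)$ such that $\Phi_k:=\Phi(y_k,\zeta_k)>0$ and $\Phi^\circ(y_k,\zeta_k;h,0)\ge-\|\dot h\|_2/k$ for all $h\in\mathcal W$. Let $P_C$ be the projection onto $C$, and put

$$z_k:=g(y_k(b))-\zeta_k,\qquad\mu_k:=(z_k-P_Cz_k)/\Phi_k.$$

The function $\operatorname{dist}^2(\cdot;C)$ is $C^1$. Hence Fatou's lemma gives

$$0\le\Phi_k^{-1}\int_TL^\circ(y_k,\dot y_k,t;h,\dot h)\,dt+\langle\mu_k,g\rangle^\circ(y_k(b);h(b))+\tfrac1k\|\dot h\|_2.$$

The three terms are continuous and sublinear. Apply the sum and chain rules of convex analysis, and represent functionals on $L^2(T;X)$ by weak$^*$ measurable functions. By separability of $X$ we obtain

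$$(\eta_k(t),p_k(t))\in\Phi_k^{-1}\bar\partial L(y_k(t),\dot y_k(t),t)\ \text{ a.e.},\qquad\xi_k\in\bar\partial\langle\mu_k,g\rangle(y_k(b)),$$

and $e_k$ with $\|e_k\|_2\le1/k$, such that

$$\int_T\big(\langle\eta_k,h\rangle+\langle p_k-e_k,\dot h\rangle\big)\,dt+\langle\xi_k,h(b)\rangle=0\quad\text{for all }h\in\mathcal W.$$

Consequently

$$p_k(t)=e_k(t)-\xi_k-\int_t^b\eta_k(\tau)\,d\tau\quad\text{a.e.} \tag{3.3}$$

By Lemma 3.1(i), $\|\eta_k(t)\|\le\ell_F\|p_k(t)\|$ and $\|p_k\|_2^2+|\mu_k|^2=1$. Gronwall's inequality in (3.3) bounds $\|p_k\|_2$ by a constant times $|\mu_k|+1/k$. Thus $\liminf|\mu_k|>0$.

*Step 2: passage to the limit.* Pass to a subsequence along which $\mu_k\to\mu\ne0$, $\xi_k\to\xi$ weakly$^*$, and $\eta_k\to\eta$ weakly$^*$ in $L^2(T;X)^*$. We may also assume that $e_k(t)\to0$ and $\dot y_k(t)\to\dot{\bar x}(t)$ a.e. Then

$$\mu\in N(g(\bar x(b));C),\qquad\xi\in\bar\partial\langle\mu,g\rangle(\bar x(b)).$$

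Put $p(t):=-\xi-\int_t^b\eta$. For a.e. $t$, the sequences $p_k(t)$ and $\eta_k(t)$ are bounded, $p_k(t)\to p(t)$ weakly$^*$, and

$$\langle\eta(t),h\rangle\le\limsup_k\,\langle\eta_k(t),h\rangle\quad\text{for all }h\in X. \tag{3.4}$$

Indeed, Mazur's lemma gives (3.4) for a countable dense set of $h$, and boundedness extends it to all $h$.

Fix such a $t$ and a vector $h$. By (3.1), Lemma 3.1(i), and the weak$^*$ metrizability of bounded sets, there are points of differentiability $(x_k',v_k')\to(\bar x(t),\dot{\bar x}(t))$ such that the pairs $(\eta_k',p_k'):=\Phi_k^{-1}\nabla L(x_k',v_k',t)$ are bounded and

$$p_k'\to p(t)\ \text{weakly}^*,\qquad\langle\eta_k',h\rangle\ge\langle\eta_k(t),h\rangle-1/k.$$

Nearest points to $v_k'$ in $G(x_k',t)$ converge to $\dot{\bar x}(t)$ in norm. So Lemma 3.1(ii) and the Lipschitz continuity of $G$ give (2.4).

By (3.4), some weak$^*$ cluster point $\eta'$ of $\eta_k'$ satisfies $\langle\eta',h\rangle\ge\langle\eta(t),h\rangle$. By Lemma 3.1(ii), it belongs to the set in braces in (2.5), and to that in (2.6) if $X$ is reflexive. Since $h$ was arbitrary, separation yields these inclusions. Thus $(0,\mu)$ is a nonzero multiplier. This contradiction proves the claim.

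*Step 3: deformation.* We use the pseudo-gradient construction of [3]. Since $\Phi^\circ$ is upper semicontinuous and convex in the direction, a partition of unity gives a locally Lipschitzian field $h(y,\zeta)$ on $O$ satisfying (3.2). Along its flow, with $\zeta$ fixed, $\Phi$ decreases at rate at least $c$.

Choose $\rho_0$ with $\rho_0(1+1/c)<c$, and fix $\varepsilon'>0$. Note that $\Phi(x,\zeta)\le|\zeta|\le\rho$. Follow the flow from $x$ until $\Phi\le\varepsilon'$, and call the resulting arc $y_\zeta$. This takes time at most $(\Phi(x,\zeta)-\varepsilon')^+/c$, so the flow stays in $O$ and $\|y_\zeta-x\|_{\mathcal W}\le\rho/c$. The uniform rate of decrease makes the stopping time, and hence $y_\zeta$, continuous in $\zeta$. Proposition 2.2 completes the proof when $\varepsilon'$ is small enough. △

## 4 Exact Relaxation for Convex and Linked Targets

Besides convex targets, we consider sets whose normal cones are those of a smooth manifold. We place the reference endpoint at the origin and write $P_V$ for the orthogonal projection onto a subspace $V$.

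**Definition 4.1 (flat and linked targets).** *A closed set $C\ni0$ is* FLAT *if $V:=N(0;C)$ is a nonzero linear subspace and*

$$P_Vz=o(|z|)\quad\text{as }z\to0,\ z\in C. \tag{4.1}$$

*A flat set is* UNLINKED *if for every $\varepsilon>0$ there is $\rho\in(0,\varepsilon)$ such that the identity on the sphere $\{\sigma\in V\mid|\sigma|=\rho\}$ extends to a continuous mapping of $V\cap\rho\mathbb B$ into $\{|z|<\varepsilon\}\setminus C$. Otherwise it is* LINKED.

For a flat set, the Fréchet, limiting, and Clarke normal cones at the origin all equal $V$. Every $C^1$ submanifold of positive codimension is flat and linked.

**Theorem 4.2 (exact relaxation and necessary conditions).** *Let $X$ be a separable Banach space, let* (H1) *hold, and let $\bar x$ be feasible for $(R)$. Assume either that $C$ is convex, or that $g(\bar x(b))=0$ and $C$ is flat and linked.*

**(i)** *If $\bar x$ is normal, it is a uniform limit of feasible original trajectories. If it also solves $(R)$, then $\inf(P)=\inf(R)$.*

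**(ii)** *If $\bar x$ is a strong local minimizer for $(P)$, it is an extremal.*

**Proof.** Put $K:=C$ in the convex case and $K:=V^\perp$ in the flat case. Then $K$ is convex and has the same normal cone as $C$ at $g(\bar x(b))$.

To prove (ii), suppose that $\bar x$ is not an extremal. Then it is normal for the convex constraint

$$\big(g(x(b)),\ \varphi(x(b))-\varphi(\bar x(b))\big)\in K\times(-\infty,0].$$

For small $\rho>0$, apply Theorem 3.2 to this constraint with $x=\bar x$, radius $2\rho$, and accuracy $\rho/2$. The parameters $(\sigma,-\rho)$ with $|\sigma|\le\rho$ give a continuous family of original trajectories $x_\sigma$. Writing $\Gamma(\sigma):=g(x_\sigma(b))$, we have

$$\|x_\sigma-\bar x\|_\infty\le2\kappa\rho,\qquad\operatorname{dist}(\Gamma(\sigma)-\sigma;K)\le\rho/2, \tag{4.2}$$

and $\varphi(x_\sigma(b))\le\varphi(\bar x(b))-\rho/2$. We reach a contradiction by showing that, for all small $\rho$, (4.2) forces $\Gamma(\sigma)\in C$ for some $\sigma$.

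In the convex case, the mapping

$$\sigma\mapsto P_K(\Gamma(\sigma)-\sigma)-(\Gamma(\sigma)-\sigma)$$

sends $\rho\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Gamma(\sigma)\in K=C$.

In the flat case, restrict $\sigma$ to $V$. By (4.2), $|P_V\Gamma(\sigma)-\sigma|\le\rho/2$ and $|\Gamma(\sigma)|\le M\rho$, with $M\ge1$ independent of $\rho$. For $|\sigma|=\rho$, each point $z$ of the segment from $\sigma$ to $\Gamma(\sigma)$ satisfies $|P_Vz|\ge\rho/2$ and $|z|\le M\rho$. By (4.1), these segments miss $C$ when $\rho$ is small. If $\Gamma$ also misses $C$, then $\Gamma$ and the segments fill the sphere of radius $\rho$ inside $M\rho\mathbb B\setminus C$. Since $C$ is linked, this cannot happen for arbitrarily small $\rho$.

To prove (i), apply Theorem 3.2 to the constraint $g(x(b))\in K$ alone. We again obtain (4.2), and hence a feasible original trajectory within $2\kappa\rho$ of $\bar x$. △

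For convex targets, this verifies the relaxation assumption in the strong convergence theorem [11, Theorem 5.1].

**Corollary 4.3 (relaxed intermediate minimizers).** *If $C$ is convex, every normal strong local minimizer $\bar x$ for $(P)$ is a local minimizer for $(R)$ in $W^{1,2}(T;X)$.*

**Proof.** By Theorem 3.2, the fixed point argument applies to every feasible relaxed trajectory near $\bar x$ in $W^{1,2}$. Each of them is thus a uniform limit of feasible original trajectories. △

## 5 Relaxation Gaps for Unlinked Targets

We now show that linking cannot be dropped in infinite dimensions. We need a mild metric property of the target.

**Definition 5.1 (tame targets).** *A closed set $C\ni0$ is* TAME *if there are $\varepsilon,\Lambda>0$ and mappings $r_\theta\colon\varepsilon\mathbb B\setminus C\to\mathbb R^d$, $0\le\theta\le1$, such that $r_0=0$, $r_1$ is the identity, $r_\theta$ misses $C$ for $\theta>0$, and*

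$$|r_\theta z-r_\theta z'|\le\Lambda\theta|z-z'|,\qquad|r_\theta z-r_{\theta'}z|\le\Lambda|z|\,|\theta-\theta'|. \tag{5.1}$$

Every closed subanalytic set containing the origin is tame. Indeed, apply Valette's Lipschitz conic structure theorem [17, 18] to $S:=(\mathbb R^d\setminus C)\cup\{0\}$. It provides a Lipschitzian mapping $r\colon[0,1]\times(S\cap\varepsilon\mathbb B)\to S$ such that $r_1$ is the identity, $r_\theta r_{\theta'}=r_{\theta\theta'}$, $|r_\theta z|=\theta|z|$, and $r_\theta$ maps onto $S\cap\theta\varepsilon\mathbb B$ with Lipschitz constant $O(\theta)$. Writing $z=r_{|z|/\varepsilon}z'$ gives the second estimate in (5.1). Example 5.5 will not depend on this theorem.

Let $C$ be flat and tame. Using (4.1), decrease $\varepsilon\in(0,1)$ so that

$$|P_Vz|\le|z-P_Vz|\quad\text{for all }z\in C\cap\varepsilon\mathbb B. \tag{5.2}$$

**Lemma 5.2 (pushing the normal space off the target).** *If $C$ is also unlinked, there are $\delta_0,M>0$ and a Lipschitzian mapping $\Psi\colon V\times[0,\delta_0]\to\mathbb R^d$ such that $|\Psi(\sigma,\delta)|\le M\delta$ and*

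$$\sigma+\Psi(\sigma,\delta)\notin C\quad\text{whenever }|\sigma|\le\varepsilon,\ \delta>0.$$

**Proof.** There are $\rho\in(0,\varepsilon)$ and a continuous mapping $D$ from $V\cap\mathbb B$ to the open set $\{|z|<\varepsilon\}\setminus C$ with $D(\omega)=\rho\omega$ for $|\omega|=1$. By approximation we may take $D$ Lipschitzian.

Put $\delta_0:=\rho/3$ and $\Psi(\cdot,0):=0$. For $\delta>0$, write $\sigma=\delta\tau\omega$ with $\tau\ge0$ and $|\omega|=1$, and define

$$\sigma+\Psi(\sigma,\delta):=\begin{cases}r_\delta(D(\tau\omega)),&0\le\tau\le1,\\ r_\delta\big([(2-\tau)\rho+3(\tau-1)\delta]\,\omega\big),&1\le\tau\le2,\\ r_{(3-\tau)\delta+\tau-2}(3\delta\omega),&2\le\tau\le3,\\ \sigma,&\tau\ge3.\end{cases}$$

The pieces match. They miss $C$ for $|\sigma|\le\varepsilon$, because $C\cap V\cap\varepsilon\mathbb B=\{0\}$ by (5.2).

For $\tau\le3$, (5.1) shows that the right-hand side has size $O(\delta)$. It also shows that its Lipschitz constant is $O(\delta)$ in $\tau\omega$ and $O(1)$ in $\delta$. Since $\tau\omega=\sigma/\delta$, the mapping $\Psi$ is Lipschitzian in $(\sigma,\delta)$. △

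**Theorem 5.3 (a normal problem with a relaxation gap).** *Let $X$ be an infinite-dimensional separable Banach space, and let $C$ be flat, tame, and unlinked. There are continuous linear $\varphi$ and $g$, and a mapping $F$ with finite values satisfying* (H1) *and* (H2), *such that:*

**(i)** $\min(P)=0$ *and* $\min(R)=-1$;

**(ii)** *$(R)$ has a normal optimal solution $\hat x$ with $g(\hat x(b))=0$;*

**(iii)** *$(P)$ has an optimal solution $\bar x$ with $g(\bar x(b))=0$ that is not an extremal.*

*For reflexive $X$, assertions* (ii) *and* (iii) *remain true if either one of* (2.5) *and* (2.6) *is deleted from Definition 2.1.*

**Proof.** *Step 1: coordinates.* Take a normalized basic sequence $(e_i)$ in $X$, and extend its coefficient functionals to a bounded sequence $(e_i^*)$ in $X^*$. Any bounded Lipschitzian mapping $(f_i)\colon\ell^\infty\to\ell^1$ then defines a bounded Lipschitzian field

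$$x\mapsto\sum_if_i\big((\langle e_k^*,x\rangle)_k\big)e_i$$

on $X$. So we may describe the dynamics in coordinates. We group them as

$$s,q\in V,\qquad w\in\mathbb R^d,\qquad y_1,y_2\in\mathbb R,\qquad\alpha=(\alpha_k)_{k\ge0},\qquad\beta=(\beta_j)_{j\ge1}.$$

Take $T=[-1,2]$, $x_0=0$, $g(x):=w$, and $\varphi(x):=y_2-y_1$.

On $[-1,0]$ the system chooses $s$ and $y_1$. On $[0,1]$ it records a scalar control $u$ and uses that control to copy $s$ into $q$. On $[1,2]$ it uses the copy to push $w$ off the target whenever $\int|u|$ is close to $1$.

*Step 2: auxiliary mappings.* For measurable $u\colon[0,1]\to[-1,1]$, put

$$(K_ju)(t):=j\int_0^t(1-t+\tau)^{j-1}u(\tau)\,d\tau,\qquad\gamma_j(u):=\int_0^1u\,K_ju\,dt.$$

The operators $K_j$ are contractions in $L^2$ and $L^\infty$, and they converge strongly to the identity in $L^2$. Hence

$$|\gamma_j(u)|\le1,\qquad\gamma_j(u)\to\|u\|_2^2,\qquad|\gamma_j(u)-\gamma_j(u')|\le2\|u-u'\|_2. \tag{5.3}$$

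The coordinates $\alpha_k$ will store the moments

$$\alpha_k(t)=2^{-k}\int_0^t\tau^ku(\tau)\,d\tau. \tag{5.4}$$

Let $\Pi_j(\alpha,t)$ be the truncation to $[-1,1]$ of

$$j\sum_{k<j}\binom{j-1}{k}(1-t)^{j-1-k}\,2^k\alpha_k.$$

Under (5.4) we have $\Pi_j(\alpha(t),t)=(K_ju)(t)$. Choose nondecreasing Lipschitz constants $\ell_j\ge1$ for $\Pi_j$ on $\ell^\infty\times[0,1]$, and put $\kappa_j:=2^{-j}/\ell_j$ and $c_j:=2^{-j}\kappa_j$.

Let $\pi_j$ be the radial projection of $V$ onto $V\cap c_j\mathbb B$, and let $\pi_0$ be that onto $V\cap\mathbb B$. For a sequence $\gamma=(\gamma_j)$ in $[-1,1]$, define

$$B_\gamma(s):=\sum_{j\ge1}\gamma_j(\pi_js-\pi_{j+1}s).$$

This is a radial mapping whose profile vanishes at $0$ and has slope $\gamma_j$ on $[c_{j+1},c_j]$. It is therefore $1$-Lipschitzian in $s$. Moreover,

$$|B_\gamma(s)-B_{\gamma'}(s)|\le\sum_jc_j|\gamma_j-\gamma_j'|. \tag{5.5}$$

If all $\gamma_j\in[\frac12,1]$, then $s\mapsto B_\gamma(s)+s-\pi_1s$ is a bijection of $V$ with a $2$-Lipschitzian inverse. Let $S(q,\beta)$ be the value of this inverse at $q$, where $\gamma_j$ is the truncation of $\beta_j/\kappa_j$ to $[\frac12,1]$. By (5.5), $S$ is Lipschitzian on $V\times\ell^\infty$.

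Next take polynomials $h_l$ with $|h_l|\le1$ on $[0,1]$ that are $L^2$-dense in the unit ball of $L^\infty$. Choose $j_l$ so that $\gamma_j(h_l)\ge\|h_l\|_2^2-0.05$ for all $j\ge j_l$. If $\int uh_l>0.98$, then $\|u-h_l\|_2<0.2$ and $\|h_l\|_2^2>0.96$. So (5.3) gives

$$\int_0^1uh_l\,dt>0.98\quad\Longrightarrow\quad\gamma_j(u)\ge\tfrac12\ \text{ for all }j\ge j_l. \tag{5.6}$$

Under (5.4), $\int uh_l=I_l(\alpha(1))$ for a linear form $I_l$ in finitely many coordinates. With $\delta_0$ and $M$ from Lemma 5.2, choose $\theta_l>0$ such that

$$\theta_l\le\delta_0,\qquad\theta_l\|I_l\|\le1,\qquad4M\theta_l\le\min\{\varepsilon,c_{j_l}\}.$$

Define the $1$-Lipschitzian function

$$\delta(\alpha):=\sup_l\ \theta_l\min\big\{1,(I_l(\alpha)-0.98)^+\big\}.$$

*Step 3: the inclusion.* Velocity components that are not mentioned are zero.

- For $t\in[-1,0)$, let $\dot y_1\in\{0,\pm1\}$. Independently, let each coordinate of $\dot s$ in an orthonormal basis of $V$ belong to $\{0,\pm\varepsilon/(2d)\}$.

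- For $t\in[0,1]$, let $F(x,t):=\{f(x,t),-f(x,t),f_0(x)\}$. The field $f_0$ has the single component $\dot y_2=50\min\{|y_1|,1\}$. The field $f$ has the components
$$\dot\alpha_k=2^{-k}t^k,\qquad\dot\beta_j=\kappa_j\Pi_j(\alpha,t),\qquad\dot q=B_{(\Pi_j(\alpha,t))_j}(s).$$

- For $t\in(1,2]$, the only velocity is
$$\dot w=\pi_0s+\Psi\big(S(q,\beta),\delta(\alpha)\big).$$

By (5.5) and the choice of $\kappa_j$ and $c_j$, these fields are bounded and Lipschitzian in $(x,t)$ on each of the three intervals. Thus (H1) and (H2) hold.

*Step 4: the optimal values.* Take an original trajectory, and put $u:=\dot\alpha_0\in\{0,\pm1\}$ on $[0,1]$. For $t\ge0$, the coordinates $s$ and $y_1$ are constant, with $|s|\le\varepsilon/2$ and $|y_1|\le1$. Formula (5.4) holds, and for $t\ge1$ we have

$$\beta_j=\kappa_j\gamma_j(u),\qquad q=B_{\gamma(u)}(s).$$

Writing $\delta:=\delta(\alpha(1))$, we get $w(2)=s+\Psi(S(q,\beta),\delta)$.

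We claim that $\delta=0$ if the trajectory is feasible. Suppose that $\delta>0$ and $w(2)\in C$. Since $|w(2)-s|\le M\delta\le\varepsilon/4$, inequality (5.2) applies and gives $|s|\le2M\delta$.

Choose $l$ whose term in the definition of $\delta$ is at least $\delta/2$. Then $\int uh_l>0.98$ and $|s|\le4M\theta_l\le c_{j_l}$. Hence only the terms with $j\ge j_l$ occur in $B_{\gamma(u)}(s)$, and by (5.6) their coefficients lie in $[\frac12,1]$. Therefore $S(q,\beta)=s$. Lemma 5.2 now gives $w(2)\notin C$, a contradiction.

So a feasible original trajectory has $\int uh_l\le0.98$ for all $l$. By density, $\int u^2\le0.98$. Thus $u=0$ on a set of measure at least $1/50$, and consequently $y_2(2)\ge|y_1|$. The cost is therefore nonnegative. The feasible original trajectory $\bar x\equiv0$ has cost $0$, so it solves $(P)$.

Let $\hat x$ have $\dot y_1=1$ on $[-1,0]$, with all other velocities zero throughout $T$. It is a feasible relaxed trajectory, since $0=\frac12f+\frac12(-f)$ and $\delta(0)=0$. Its cost is $-1$. This is optimal because $y_1\le1$ and $y_2\ge0$ along every relaxed trajectory. We have proved (i).

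*Step 5: the multipliers.* Let $(\lambda,\mu)$ and $p$ satisfy (2.3), (2.4), and one of (2.5), (2.6), along either $\bar x$ or $\hat x$. Here $\mu\in V$. Subscripts denote the values of a functional on the corresponding basis vectors. Since $F$ does not depend on $w$ or $y_2$, the adjoint inclusion and (2.3) give

$$p_w\equiv-\mu,\qquad p_{y_2}\equiv-\lambda,\qquad p_s(2)=0,\qquad p_{y_1}(2)=\lambda.$$

On $(1,2]$ the field does not depend on $y_1$. Near $s=0$, it depends on $s$ only through the summand $s$. Hence $\dot p_s=\mu$ and $\dot p_{y_1}=0$ there, so that

$$p_s(1)=-\mu,\qquad p_{y_1}(1)=\lambda. \tag{5.7}$$

Now fix $t\in[0,1]$. Suppose that $(\eta,p')$ is an elementary normal to $\operatorname{gph}G$ at $(x,v)$, or that $(-\eta,v)$ is a Fréchet subgradient of $H$ at $(x,p')$. Let $u$ be the $\alpha_0$-coordinate of $v$. We claim that

$$|\eta_s|\le|u|\,|p_q'|,\qquad|\eta_{y_1}|\le50\,(p_{y_2}')^+. \tag{5.8}$$

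Consider first a normal. Write $v=uf+\nu f_0$ with $\nu\ge0$ and $|u|+\nu\le1$. Vary $s$, keeping $u$ and $\nu$ fixed. Only the finite-dimensional $q$-component of the velocity changes, at rate at most $|u|$. The resulting contingent vectors give the first estimate.

If $\nu f_0(x)=0$, we can vary $y_1$ without changing $v$, so $\eta_{y_1}=0$. Otherwise, decreasing $\nu$ gives $p_{y_2}'\ge0$, and varying $y_1$ gives $|\eta_{y_1}|\le50p_{y_2}'$.

Consider next a subgradient. We have

$$H(x,p')=\max\big\{|\langle p',f(x)\rangle|,\ 50\min\{|y_1|,1\}\,p_{y_2}'\big\}.$$

This function is Lipschitzian in $y_1$ with constant $50(p_{y_2}')^+$, which gives the second estimate. For the first, let $x'$ differ from $x$ only in $s$, and replace $p'$ by

$$p'-\langle p',f(x')-f(x)\rangle\,e_{\alpha_0}^*.$$

The value of $H$ is unchanged, because the $\alpha_0$-component of $f$ equals $1$. The subgradient inequality then gives the first estimate.

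Both $\bar x$ and $\hat x$ have zero velocity on $[0,1]$, and $p_{y_2}=-\lambda\le0$. Passing to limits and closed convex hulls in (5.8), we obtain $\dot p_s=0$ and $\dot p_{y_1}=0$ on $[0,1]$. On $[-1,0)$ the mapping $F$ is constant, and so is $p$. Thus the values (5.7) persist on $[-1,0)$.

On that interval, (2.4) forces $p_s=0$ along both trajectories, so $\mu=0$. This proves (ii). Along $\bar x$ it also forces $p_{y_1}=0$, so $\lambda=0$. This proves (iii). △

Theorems 4.2 and 5.3 together give the main result of the paper.

**Theorem 5.4 (topological criterion).** *Let $X$ be an infinite-dimensional separable Banach space. Let $C\subset\mathbb R^d$ be flat and tame, for instance flat and subanalytic. The following are equivalent, where* (b)–(d) *refer to all problems $(P)$ in $X$ with target $C$ satisfying* (H1), *and to trajectories with $g(x(b))=0$:*

**(a)** *$C$ is linked;*

**(b)** *every normal relaxed trajectory is a uniform limit of feasible original trajectories;*

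**(c)** *$\inf(P)=\inf(R)$ whenever $(R)$ has a normal optimal solution;*

**(d)** *every strong local minimizer for $(P)$ is an extremal.*

It remains to see that unlinked targets exist.

**Example 5.5 (an unlinked semialgebraic target).** For $\zeta\in\mathbb C\setminus\{0\}$ put

$$A(\zeta):=\Big\{e\in\mathbb C\ \Big|\ |e|=1,\ \ \big|e-\zeta/|\zeta|\big|\ge\tfrac12-\big||\zeta|-1\big|\Big\},$$

and let $A(0)$ be the unit circle. Thus $A(\zeta)$ is the whole circle unless $\frac12<|\zeta|<\frac32$. In that annulus an arc around $\zeta/|\zeta|$ is removed. The center and length of the arc are Lipschitzian there, so $A$ is Lipschitzian. Also, $\omega\notin A(\omega)$ when $|\omega|=1$.

Define

$$C:=\big\{(z_1,z_2,z_3)\in\mathbb C\times\mathbb C\times\mathbb R\ \big|\ z_1\in z_3^2\,A(z_2/z_3)\big\}\subset\mathbb R^5,$$

where the condition reads $z_1=0$ if $z_3=0$. This set is closed and semialgebraic.

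The multifunction $(z_2,z_3)\mapsto z_3^2A(z_2/z_3)$ has local Lipschitz constant $O(|z_3|)$. Hence $N(0;C)\subset V:=\mathbb C\times\{0\}\times\{0\}$. The identity $|z_1|=z_3^2$ gives (4.1) and the reverse inclusion. So $C$ is flat. It is tame with

$$r_\theta z:=(\theta^2z_1,\theta z_2,\theta z_3).$$

For $|\omega|=1$, consider the broken line through the points

$$(0,0,1),\qquad(0,\omega,1),\qquad(2\omega,\omega,1),\qquad(2\omega,0,0).$$

It meets $\{|z_1|=z_3^2\}$ only at $(\omega,\omega,1)$, which is not in $C$. As $\omega$ varies, these lines sweep out a disc that misses $C$ and fills the circle of radius $2$ in $V$. Applying $r_\theta$ with small $\theta$ shows that $C$ is unlinked.

The Clarke normal cone to this set at the origin is also $V$. Therefore convexifying the transversality condition does not remove the failure in Theorem 5.3.

## 6 Value Convergence of Discrete Approximations

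Put $h_N:=(b-a)/N$ and $t_j:=a+jh_N$. Consider the Euler broken lines given by

$$x_N(a)=x_0,\qquad x_N(t_{j+1})\in x_N(t_j)+h_NF(x_N(t_j),t_j).$$

Problem $(P_N)$ is to minimize $\varphi(x_N(b))$ over them, subject to $\operatorname{dist}(g(x_N(b));C)\le\eta_N$. The following version of [11, Theorem 6.1] uses no property of $X$ beyond separability.

**Theorem 6.1 (value convergence).** *Assume* (H1) *and* (H2), *and let $(R)$ be feasible. There is a sequence $\bar\eta_N\to0$ such that*

$$\inf(P_N)\to\inf(R)\quad\text{whenever }\bar\eta_N\le\eta_N\to0.$$

*For these perturbations, the following hold.*

**(i)** *If $(R)$ has a normal optimal solution and $C$ is as in Theorem 4.2, then $\inf(P_N)\to\inf(P)$.*

**(ii)** *In the problems of Theorem 5.3, $\inf(P_N)\to-1$, although $\min(P)=0$ and $(R)$ has a normal optimal solution.*

**Proof.** By [11, Theorem 3.1], which holds in any Banach space, every original trajectory is a uniform limit of Euler broken lines. By Proposition 2.2, so is every relaxed trajectory. A diagonal choice gives broken lines $\tilde x_N$ with

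$$\varphi(\tilde x_N(b))\to\inf(R),\qquad\bar\eta_N:=\operatorname{dist}(g(\tilde x_N(b));C)\to0.$$

Hence $\limsup\inf(P_N)\le\inf(R)$.

For the lower bound, it suffices to show that any sequence of broken lines $x_N$ with $N\to\infty$ has a subsequence converging uniformly to a relaxed trajectory. Let $t$ be an interior point of continuity in (H2). There is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that for each small $h\ne0$ and all large $N$,

$$\frac{x_N(t+h)-x_N(t)}h\in G(x_N(t),t)+\omega(h)\mathbb B. \tag{6.1}$$

Let $\chi(t)$ be the Hausdorff measure of noncompactness of $\{x_N(t)\}$. This function is Lipschitzian and $\chi(a)=0$. Since $G$ is Lipschitzian with compact values, the measure of noncompactness of $\bigcup_NG(x_N(t),t)$ is at most $\ell_F\chi(t)$. So (6.1) gives $\dot\chi\le\ell_F\chi$ a.e., and thus $\chi\equiv0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitzian mapping $x$, which also satisfies (6.1).

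Take a countable separating family of functionals $x_i^*$. For a.e. $t$, all the functions $\langle x_i^*,x(\cdot)\rangle$ are differentiable at $t$. At such a point of continuity, the difference quotients of $x$ approach the compact set $G(x(t),t)$ and have at most one cluster point. Hence $\dot x(t)$ exists and belongs to $G(x(t),t)$. Testing with the $x_i^*$ gives the Newton–Leibniz formula, so $x$ is a relaxed trajectory.

Assertions (i) and (ii) now follow from Theorems 4.2 and 5.3. △
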